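\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage{float}
\usepackage[noend]{algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf1}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\Var}{Var}

\title{Bandits with Switching Costs: The Exact Value of a Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much a learner can find out from one switch between two arms whose losses are arbitrary in~$[0,1]$. With~$S$ expected switches in~$T$ rounds, the least worst-case variance of an unbiased estimate of a small average gap is~$(\pi/2+o(1))/(S\log^2(T/S))$. Linear filters reach only the constant~$\pi^2/4$. This yields a sharp regret constant. For a fixed number~$K$ of arms, unit switching costs, and oblivious losses with one arm that is best in every round, the least regret that can be guaranteed with probability~$1-\delta$ is
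\begin{equation*}
 \left(\frac32+o(1)\right)\left(\frac{9\pi(K-1)^2}{K}\log\frac1\delta\right)^{1/3}\left(\frac{T}{\log T}\right)^{2/3}
\end{equation*}
as~$T\to\infty$ and~$\delta\to0$ with~$\log(1/\delta)=T^{o(1)}$. Our learner times its switches by the losses it has just seen, at a rate set by the Gaussian isoperimetric function. It compares the arms through clipped Hilbert transforms, and a correction makes this nonlinear comparison exactly unbiased. The matching lower bound uses the signs of a log-correlated Gaussian sequence.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A platform that compares two pricing rules on a live market runs one at a time and alternates between them~\cite{bsz}. Each change is disruptive. Demand also drifts, so a long run of one rule says little about how the other would have done, and most of the evidence comes from the rounds around a change. Bandits with switching costs put a price on these changes. We ask exactly how much evidence one of them can buy.

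There are~$K\ge2$ arms and~$T$ rounds, and a loss table~$\ell\in[0,1]^{T\times K}$ is fixed in advance. In round~$t$ a randomized learner picks an arm~$A_t$ and sees only~$\ell_{t,A_t}$. Its realized number of switches and its realized regret with switching costs are
\begin{equation*}
 S_T=\sum_{t=2}^T\ind_{\{A_t\ne A_{t-1}\}},\qquad
 C_T=\sum_{t=1}^T\ell_{t,A_t}-\min_i\sum_{t=1}^T\ell_{t,i}+S_T\,.
\end{equation*}
Logarithms are natural unless a base is shown.

For~$K\le T$, Dekel, Ding, Koren and Peres~\cite{ddkp} showed that the minimax value of~$\E C_T$ is~$K^{1/3}T^{2/3}$ up to logarithms. Gan~\cite{gan} recently found its order,~$K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)$, with constants~$1/200$ and~$310$. The logarithmic gain comes from an unbiased estimate of the difference between two arms. It applies a fixed linear filter around a uniformly random switching time, and it is only weakly affected by the loss that the two arms share. Our first result identifies the best estimate with these two properties.

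Let~$K=2$. An \emph{$S$-switch comparison} is a learner with an output~$\widehat d$ such that, on every table,~$\E S_T\le S$ and~$\E\widehat d=\frac1T\sum_t(\ell_{t,2}-\ell_{t,1})$. It is \emph{linear} if~$\widehat d$ is an affine function of the observed losses, and both the coefficients and the actions are drawn independently of the table. Define
\begin{equation*}
 \mathcal U_{T,S}=\inf_{S\text{-switch comparisons}}\ \sup_{\ell:\ \ell_{t,1}=\ell_{t,2}\ \forall t}\Var(\widehat d\,)\,.
\end{equation*}

\begin{theorem}\label{thm:switch}
If~$S\to\infty$ and~$T/S\to\infty$, then
\begin{equation*}
 \mathcal U_{T,S}=\frac{\pi/2+o(1)}{S\log^2(T/S)}\,.
\end{equation*}
Among linear comparisons, the constant~$\pi/2$ is replaced by~$\pi^2/4$. For fixed~$c>0$, both statements remain true if the supremum is over all tables with~$\frac1T\sum_t|\ell_{t,2}-\ell_{t,1}|\le(S/T)^c$.
\end{theorem}

Our second result converts this constant into regret. A table has a \emph{dominant arm}~$i_\star$ if~$\ell_{t,i_\star}\le\ell_{t,i}$ for all~$t$ and~$i$. The losses and the gaps may otherwise vary freely. The hard tables of~\cite{ddkp} and~\cite{gan} are of this kind. Let~$\mathcal V_{T,K}(\delta)$ be the infimum of the numbers~$v$ for which some learner has~$\Pp(C_T>v)\le\delta$ on every table with a dominant arm.

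\begin{theorem}\label{thm:cost}
Fix~$K\ge2$. If~$T\to\infty$ and~$\delta\to0$ with~$\log(1/\delta)=T^{o(1)}$, then
\begin{equation*}
 \mathcal V_{T,K}(\delta)=\left(\frac32+o(1)\right)\left(\frac{9\pi(K-1)^2}{K}\log\frac1\delta\right)^{1/3}\left(\frac{T}{\log T}\right)^{2/3}.
\end{equation*}
\end{theorem}

For two arms and~$\delta=1/T$, the value is asymptotic to~$3.62\ldots\times T^{2/3}/\log^{1/3}T$. The lower bound covers all learners, with no unbiasedness assumption, and uses only losses in~$\{0,1\}$.

\paragraph{Linear comparisons are suboptimal.}
A linear filter responds only to second moments, so against it a loss in~$[0,1]$ acts as noise of variance~$1/4$. Theorem~\ref{thm:switch} shows that against the best learner it acts as noise of variance only~$1/(2\pi)$. Our learner gains this factor by watching how the averages of its recent losses change from scale to scale, and by switching more often where it expects more noise. Section~\ref{sec:upper} constructs the learner. Section~\ref{sec:lower} shows that thresholded Gaussian losses leave nothing further to gain.

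\paragraph{Scope.}
The lower bound in Theorem~\ref{thm:cost} also holds for unrestricted tables. The upper bound uses dominance to control the loss of exploration, because a switching time chosen from past losses may be correlated with future gaps. We do not determine the regret constant for unrestricted tables, or the constant for expected regret.

\section{Related work}\label{sec:related}

\paragraph{Bandits with switching costs.}
Blocking gives regret of order~$T^{2/3}$~\cite{adt,at}. Cesa-Bianchi, Dekel and Shamir proved a lower bound of this order for unbounded losses~\cite{cds}, and~\cite{ddkp} extended it to bounded losses up to a logarithm. Later work treats constant gaps~\cite{rsc,aakl} and feedback graphs~\cite{graphs}. The closest work is~\cite{gan}, whose filter we use as one of our correction terms. Leading constants are classical under full information~\cite{experts}, but we know of no earlier sharp constant for adversarial bandits with switching costs. Minimax designs for switchback experiments are studied in~\cite{bsz,hu}, where the main concern is carryover between rounds.

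\paragraph{Hilbert transforms and Gaussian isoperimetry.}
The factor~$(\log T)/\pi$ is familiar from triangular truncation of matrices~\cite{mathias} and from private continual counting~\cite{fhu}. Our linear constant is a relative of those results. The Gaussian isoperimetric function governs the maximal variation of a bounded martingale, by a theorem of Mertens and Zamir~\cite{mz}. Its differential equation also drives the proofs of Gaussian isoperimetry by Bobkov~\cite{bobkov} and by Barthe and Maurey~\cite{bm}. We use the same equation to allocate switches.

\paragraph{Prediction and importance weighting.}
At a random scale, the past of a bounded sequence predicts its future average. This principle appears in the work of Drucker~\cite{drucker}, Feige, Koren and Tennenholtz~\cite{fkt}, and Qiao and Valiant~\cite{qv}, and Lemma~\ref{lem:predict} is a version of it. Our weights across scales have the form of per-decision importance weights~\cite{pss}. The weight update uses optimistically biased estimates, a standard route to high-probability bounds~\cite{acfs,ab,neu}.

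\section{The upper bound}\label{sec:upper}
\subsection{Key ideas}
Consider a block of~$B$ rounds with one switch at time~$U$, and let~$y$ be the observed losses. This subsection motivates the construction and is not used in the proofs.

\paragraph{Hilbert weights.}
Center~$y$ and form~$\sum_{t\ne U}y_t/(\pi(t-U))$. A gap~$d$ between the arms moves this sum by about~$d\log B/\pi$. If the arms are equal and~$U$ is uniform, Hilbert's inequality bounds its mean square by the variance of~$y$, which is at most~$1/4$. This accounts for the constant~$\pi^2/4$.

\paragraph{Switching where the noise is.}
The averages of~$y$ over shrinking intervals around~$U$ form a martingale in~$[0,1]$. Each step contributes its variance to the Hilbert sum. An average near~$0$ or~$1$ leaves little room for further steps, so such an interval needs fewer switches.

Let~$I(x)^2$ be the variance still to come when the current average is~$x$ and the switching rate is one. After a small centered step~$f$, multiply the rate by a factor~$\rho$ of mean one. The remaining variance becomes~$\E[I(x+f)^2/\rho]$. The best~$\rho$ is proportional to~$I(x+f)$, and then the total is
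\begin{equation*}
 \E f^2+\bigl(\E I(x+f)\bigr)^2\approx I(x)^2+\bigl(1+I(x)I''(x)\bigr)\E f^2\,.
\end{equation*}
This suggests solving~$II''=-1$ with~$I(0)=I(1)=0$. The solution is the Gaussian isoperimetric function~$\varphi\circ\Phi^{-1}$, where~$\varphi$ and~$\Phi$ are the standard normal density and distribution function. Its square is at most~$1/(2\pi)$.

\paragraph{Clipping and correction.}
The expansion fails for large steps, so we clip the Hilbert transform at each level. Clipping loses little signal on average over the block. The gap may, however, sit exactly where signal is lost. We compute the missing response at every round and restore it with the shortest scales, which are reserved for this purpose.

\subsection{The algorithm}
Fix~$0<\eps<1/10$. Lemma~\ref{lem:variance} supplies a clipping level~$a=a(\eps)\in(0,1]$, and we set~$N=\lceil a^{-2}\eps^{-6}\rceil$. Constants~$c,C>0$ may depend on~$\eps$ and~$K$, while~$O(\eps)$ hides an absolute constant. The block length~$B=2^L$ is large, and~$o(1)$ refers to~$B\to\infty$, uniformly over the losses.

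\paragraph{Cells and switching rates.}
Number the rounds of a block~$0,\ldots,B-1$. Set~$h=\lfloor(1-\eps)L/(N+1)\rfloor$ and~$b=2^h$, and draw an offset~$s$ uniformly from~$\{0,\ldots,h-1\}$. For~$0\le k\le N$, the \emph{cells of level~$k$} are the dyadic intervals of length~$m_k=2^{L-s-kh}$. Each cell of level~$k-1$ has~$b$ children, and~$m_N\ge B^\eps$.

For~$y\in[0,1]^B$ and a round~$U$, let~$x_k(U)$ be the mean of~$y$ on the level-$k$ cell containing~$U$. Let~$\widehat x_k(U)$ be the mean over the rounds of that cell strictly before~$U$, or~$1/2$ if there are none. Write~$\av\cdot$ for the average over~$U\in\{0,\ldots,B-1\}$ and~$\|\cdot\|$ for the associated~$L^2$ norm. Write~$\|\cdot\|_\infty$ for a supremum over~$y$, and~$\partial_t$ for~$\partial/\partial y_t$.

For~$x,x'\in[0,1]$, define
\begin{equation*}
 I(x)=(1+2\eps)\,\varphi\!\left(\Phi^{-1}\!\left(\frac{x+\eps}{1+2\eps}\right)\right),\qquad
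 \rho(x,x')=1+\frac{I'(x)}{I(x)}(x'-x)\,.
\end{equation*}
The function~$I$ is smooth and positive on~$[0,1]$, with~$II''=-1$ and~$I^2\le(1+2\eps)^2/(2\pi)$. Concavity gives~$\rho(x,x')\ge I(x')/I(x)\ge c$. The ideal and actual switching rates are~$\mu_N$ and~$\lambda$, where
\begin{equation*}
 \mu_k=\prod_{j=1}^k\rho(x_{j-1},x_j),\qquad
 \lambda=\eps+\prod_{j=1}^N\rho(\widehat x_{j-1},\widehat x_j)\,.
\end{equation*}
For uniform~$U$, both~$(x_k)$ and~$(\mu_k)$ are martingales in the filtration of cells, and~$\mu_0=1$. The value~$\lambda_U$ depends only on the losses before~$U$. Set~$\lambda_B=1$ and~$\alpha_0=1/(\eps+(\max\rho)^N)$, so that~$\alpha_0\lambda_U\le1$.

\paragraph{The main statistic.}
Let~$H$ be the~$b\times b$ matrix with~$H_{ji}=1/(\pi(i-j))$ for~$i\ne j$ and zero diagonal. We use two classical bounds. Hilbert's inequality states that~$H$ has norm at most one on~$\ell^2$~\cite{mv}. M.~Riesz's theorem states that its norm on~$\ell^{3/2}$ is bounded independently of~$b$~\cite{riesz}.

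Fix a smooth odd function~$\chi$ with~$0\le\chi'\le1$ and~$|\chi|\le2a$, such that~$\chi(x)=x$ on~$[-a,a]$ and~$\chi'$ has compact support. Let~$\Pi$ subtract the mean from a vector in~$\mathbb R^b$. In a cell of level~$k-1$, let~$f\in\mathbb R^b$ list the values of~$x_k-x_{k-1}$ on the children, in time order. Let~$\xi_k$ take the values~$\Pi\chi(Hf)$ on these children, with~$\chi$ applied coordinatewise. Define
\begin{equation*}
 G=\sum_{k=1}^N\frac{\mu_N}{\mu_k}\,\xi_k,\qquad
 \Gamma=\frac{N\log b}{\pi},\qquad
 e_t=1-\frac1\Gamma\sum_{U\le t}\partial_tG_U\,.
\end{equation*}
Here~$\Gamma\ge(1-3\eps)\log B/\pi$. The function~$e_t$ is the response that~$G/\Gamma$ misses at round~$t$.

\paragraph{Two corrections.}
Divide the block into \emph{tiles} of length~$m=2^{\lfloor\eps L/2\rfloor}$, and put~$J=\lfloor(\log_2m)/2\rfloor$. On each tile we use the filter of~\cite{gan}:
\begin{equation*}
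 \kappa_r=\sum_{j<J}2^{-j}\bigl(\ind_{\{r<2^j\}}-\ind_{\{r\ge m-2^j\}}\bigr),\qquad
 V_U=\frac1J\sum_{t\text{ in the tile of }U}\kappa_{(t-U)\bmod m}\,y_t\,.
\end{equation*}
Its entries sum to zero, and their absolute values sum to~$2J$. By~\cite[Lemmas~2 and~3]{gan}, we have~$\sum_{r<k}\kappa_r=\sum_{j<J}2^{-j}\min\{k,m-k,2^j\}$, and the circulant matrix of~$\kappa$ has norm at most~$6$. Hence~$|V_U|\le1$, and on every tile~$V$ has mean zero and mean square at most~$9/J^2$.

Let~$\bar e_U$ be the value of~$e$ at the first round of the tile containing~$U$. Define
\begin{equation*}
 F^\circ_U=\frac{G_U}{\Gamma}+\bar e_UV_U,\qquad
 r_t=1-\sum_{U\le t}\partial_tF_U^\circ,\qquad
 R_t(y)=\int_0^{y_t}r_t(y_{<t},x,y_{>t})\,dx\,.
\end{equation*}
With the conventions~$F_B^\circ=R_{-1}=R_B=0$, the final statistic is
\begin{equation*}
 F_U=F_U^\circ+R_U-R_{U-1}\qquad(0\le U\le B)\,.
\end{equation*}

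\begin{algorithm}[H]
\caption{A block with at most one switch}\label{alg:block}
\begin{algorithmic}[1]
\Require Block length~$B$, current arm, second arm, rate~$0<\alpha\le\alpha_0$
\State Draw the offset~$s$, and independently draw~$U$ uniformly from~$\{0,\ldots,B\}$
\State Play the current arm on the rounds before~$U$ and compute~$\lambda_U$
\State With probability~$\alpha\lambda_U$, switch: the second arm becomes the current arm
\State Play the current arm on the remaining rounds, and let~$y$ be all~$B$ observed losses
\State \Return $X=\frac{B+1}{B}\cdot\frac{F_U(y)}{\alpha\lambda_U}$ if a switch was made, and~$X=0$ otherwise
\end{algorithmic}
\end{algorithm}

To \emph{compare~$i$ with~$j$} over consecutive blocks, start on arm~$i$ and run Algorithm~\ref{alg:block} on this pair in each block. Each block starts on the arm where the previous one ended. Return the sum of the outputs, with a minus sign for the blocks that start on~$j$.

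\paragraph{Sampling and update.}
For Theorem~\ref{thm:cost}, put
\begin{equation}\label{eq:n}
 z=\log\frac1\delta,\qquad \gamma=\frac{(K-1)^2}{K},\qquad
 n=\left(\frac{9\pi\gamma zT^2}{8\log^2T}\right)^{1/3}.
\end{equation}
The theorem asserts that~$\mathcal V_{T,K}(\delta)\sim3n$. Let~$B$ be the least power of two that is at least~$T^{(1-\eps)/3}$. A \emph{slot} consists of~$M=\lceil\log T\rceil$ blocks. A \emph{phase} consists of~$\Lambda=\lceil\alpha_0T/(nB)\rceil$ slots and has length~$P=\Lambda MB$. Pad the table with zeros to fill~$Q=\lceil T/P\rceil$ phases. Then
\begin{equation}\label{eq:sizes}
 n=T^{2/3+o(1)},\quad \Lambda=T^{\eps/3+o(1)},\quad P=T^{1/3+o(1)},\quad PQ\sim T,\quad \alpha_0MQ\sim n\,.
\end{equation}
Set~$\eta=z/n$ and~$\tau=T^{2/3+\eps/6}$, and write~$\mathbf e_i$ for a coordinate vector.

\begin{algorithm}[H]
\caption{The learner for~$K$ arms}\label{alg:many}
\begin{algorithmic}[1]
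\State Make every arm active, with weight~$w_i=1$
\For{each phase~$q=1,\ldots,Q$}
 \State Let~$k$ be the number of active arms; if~$k=1$, play that arm until the end
 \State Let~$p_q$ be proportional to~$w$ on the active arms
 \State Independently draw an arm from~$p_q$, a uniform slot, and a uniform active pair~$i<j$
 \State Outside the slot, play the arm drawn from~$p_q$
 \State Inside the slot, compare~$i$ with~$j$ at rate~$\alpha_0$; let~$\widehat\Delta$ be~$\Lambda B$ times the result
 \State $\widehat D_q\gets\frac{k-1}{2}\widehat\Delta\,(\mathbf e_j-\mathbf e_i)$
 \State For each active~$l$, set~$g_{q,l}\gets p_q^\top\widehat D_q-\widehat D_{q,l}$ and~$w_l\gets w_l(1-\eta g_{q,l})^{-\eps}$
 \State Deactivate each~$l$ with~$\sum_{q'\le q}(\widehat D_{q',l}-\widehat D_{q',l'})>\tau$ for some active~$l'$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Estimates within a block}
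Let~$u,v\in[0,1]^B$ be the losses of the starting arm and the second arm. A switch at~$U$ produces the observations~$y^U=(u_{<U},v_{\ge U})$.

\begin{lemma}[Unbiasedness]\label{lem:mean}
Algorithm~\ref{alg:block} satisfies~$\E X=\frac1B\sum_t(v_t-u_t)$.
\end{lemma}

\begin{proof}
Fix~$s$ and write~$F_{\le t}=\sum_{U\le t}F_U$. Since~$(\mu_k)$ is a martingale,~$\av G=\sum_k\av{\xi_k}=0$. Also~$\bar eV$ sums to zero on every tile. Hence~$F_{\le B}=0$ identically. For~$t<B$ we have~$F_{\le t}=\sum_{U\le t}F_U^\circ+R_t$, so~$\partial_tF_{\le t}=1$ identically. The vectors~$y^t$ and~$y^{t+1}$ differ only in coordinate~$t$. Summation by parts therefore gives
\begin{equation*}
 \sum_{U=0}^BF_U(y^U)=\sum_{t=0}^{B-1}\bigl(F_{\le t}(y^t)-F_{\le t}(y^{t+1})\bigr)=\sum_{t=0}^{B-1}(v_t-u_t)\,.
\end{equation*}
A switch at~$U$ has probability~$\alpha\lambda_U/(B+1)$, so the left side equals~$B\,\E[X\mid s]$.
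\end{proof}

\begin{lemma}[Variance at the ideal rate]\label{lem:variance}
There is~$a\in(0,1]$, depending only on~$\eps$, such that~$\av{G^2/\mu_N}\le(1+O(\eps))/(2\pi)$ for all~$N$,~$b$,~$s$ and~$y$.
\end{lemma}

\begin{proof}
For~$k<l$, conditioning on level~$l$ and then on level~$l-1$ gives~$\av{\mu_N\xi_k\xi_l/(\mu_k\mu_l)}=\av{\xi_k\xi_l/\mu_k}=0$. Thus
\begin{equation}\label{eq:orthogonal}
 \av{G^2/\mu_N}=\sum_{k=1}^N\av{\xi_k^2/\mu_k}\,.
\end{equation}

\emph{Potential drop.} Write~$\rho=\rho(x,x')$. By Taylor's theorem and~$I''=-1/I$, there is a point~$x''$ between~$x$ and~$x'$ with~$I(x)\rho-I(x')=(x'-x)^2/(2I(x''))$. Consequently
\begin{equation*}
 I(x)^2\rho-\frac{I(x')^2}{\rho}=(x'-x)^2\cdot\frac{I(x)\rho+I(x')}{2I(x'')\rho}\,.
\end{equation*}
Both~$\rho$ and the last fraction are at least some~$c_1=c_1(\eps)>0$, and both tend to one uniformly as~$x'-x\to0$. Choose~$\beta=\beta(\eps)>0$ so that both are at least~$1-\eps$ when~$|x'-x|\le\beta$.

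Fix a cell of level~$k-1$ with mean~$x$, and let~$\E_*$ average over its children, whose means are~$x'=x+f$. Split~$f=f^{\rm s}+f^{\rm l}$ into small and large steps, with~$f^{\rm s}=f\ind_{\{|f|\le\beta\}}$. Since~$\E_*\rho=1$,
\begin{equation}\label{eq:drop}
 I(x)^2-\E_*\frac{I(x')^2}{\rho}\ge(1-\eps)\E_*(f^{\rm s})^2+c_1\E_*(f^{\rm l})^2\,.
\end{equation}

\emph{Large steps.} We have~$\chi(w)^2\le\sqrt{2a}\,|w|^{3/2}$. Riesz's theorem gives an absolute constant~$C_1$ with
\begin{equation*}
 \E_*\chi(Hf^{\rm l})^2\le C_1\sqrt a\,\E_*|f^{\rm l}|^{3/2}\le C_1\sqrt{a/\beta}\;\E_*(f^{\rm l})^2\,.
\end{equation*}
Centering does not increase the second moment, and~$|\chi(Hf)|\le|Hf^{\rm s}|+|\chi(Hf^{\rm l})|$. By Hilbert's inequality,
\begin{equation*}
 \E_*\xi_k^2\le(1+\eps)\E_*(f^{\rm s})^2+(1+1/\eps)\,C_1\sqrt{a/\beta}\;\E_*(f^{\rm l})^2\,.
\end{equation*}
Moreover~$|\xi_k|\le4a$, and the fraction of children with~$|f|>\beta$ is at most~$\E_*(f^{\rm l})^2/\beta^2$. Hence
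\begin{equation*}
 \E_*\frac{\xi_k^2}{\rho}\le\frac{\E_*\xi_k^2}{1-\eps}+\frac{16a^2}{c_1\beta^2}\E_*(f^{\rm l})^2
 \le\frac{1+\eps}{1-\eps}\E_*(f^{\rm s})^2+c_1\E_*(f^{\rm l})^2\,,
\end{equation*}
provided that~$a$ is small enough in terms of~$\eps$.

\emph{Telescoping.} Compare the last bound with~\eqref{eq:drop}, divide by~$\mu_{k-1}$, and average over cells:
\begin{equation*}
 \av{\xi_k^2/\mu_k}\le\frac{1+\eps}{(1-\eps)^2}\Bigl(\av{I(x_{k-1})^2/\mu_{k-1}}-\av{I(x_k)^2/\mu_k}\Bigr)\,.
\end{equation*}
Sum over~$k$, and use~\eqref{eq:orthogonal} and~$I^2\le(1+2\eps)^2/(2\pi)$.
\end{proof}

The ideal rate depends on future losses. The random offset lets the learner approximate it from the past.

\begin{lemma}[Predicting the rate]\label{lem:predict}
For every~$y$, averaging over~$s$ gives
\begin{equation*}
 \E_s\av\lambda\le1+\eps+o(1),\qquad \E_s\av{G^2/\lambda}\le\frac{1+O(\eps)}{2\pi}+o(1)\,.
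\end{equation*}
\end{lemma}

\begin{proof}
Let~$\bar y_j(U)$ be the mean of~$y$ on the dyadic interval of length~$2^{L-j}$ containing~$U$. This martingale satisfies~$\sum_j\|\bar y_{j+1}-\bar y_j\|^2\le1/4$. Fix~$k$, and put~$j=s+kh$ and~$d=\lfloor\sqrt h\rfloor$. Then~$x_k=\bar y_j$ and~$j+d\le L$. As~$s$ varies, each increment lies between depths~$j$ and~$j+d$ at most~$d$ times. Hence~$\E_s\|\bar y_{j+d}-\bar y_j\|^2\le d/(4h)=o(1)$.

In a level-$k$ cell, let~$\omega$ be~$2^{-d}$ plus the mean of~$|\bar y_{j+d}-\bar y_j|$ on the cell. A prefix of the cell consists of whole dyadic intervals of depth~$j+d$ and at most one partial interval. The sum of~$y_t-x_k$ over a prefix is therefore at most~$\omega m_k$ in absolute value. If~$i\ge1$ rounds of the cell precede~$U$, then
\begin{equation*}
 |\widehat x_k-x_k|\le\min\{1,\omega m_k/i\}\le\sqrt{\omega m_k/i}\,.
\end{equation*}
So the mean of~$|\widehat x_k-x_k|$ on the cell is at most~$1/m_k+2\sqrt\omega$. Jensen's inequality now gives~$\E_s\av{|\widehat x_k-x_k|}=o(1)$.

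The product defining~$\mu_N$ is a Lipschitz function of~$N+1$ variables, and~$N$ is fixed. Hence~$\E_s\av{|\lambda-\eps-\mu_N|}=o(1)$. Both claims follow from~$\av{\mu_N}=1$,~$\lambda\ge\eps$,~$|G|\le C$ and Lemma~\ref{lem:variance}.
\end{proof}

\subsection{Cost of the corrections}

\begin{lemma}[Missing response]\label{lem:defect}
For all~$s$ and~$y$, we have~$\|e\|\le1/(2a\sqrt N)+o(1)$.
\end{lemma}

\begin{proof}
Put~$\psi_k=\mu_N/\mu_k$. This is a smooth function of~$x_0,\ldots,x_N$, and~$\sum_U|\partial_tx_l(U)|=1$ for every~$l$. Since~$\xi_k$ is bounded,~$\sum_{U\le t}\partial_tG_U$ differs by at most~$C$ from
\begin{equation}\label{eq:response}
 \sum_{k=1}^N\ \sum_{U\le t}\psi_k(U)\,\partial_t\xi_k(U)\,.
\end{equation}
Fix~$k$, and suppose that~$t$ lies in child~$i\in\{1,\ldots,b\}$ of its level-$(k-1)$ cell. Only rounds~$U$ in that cell contribute. Let~$\chi'_j=\chi'((Hf)_j)$, let~$\boldsymbol\chi'$ be the vector of these numbers, and let~$\mathsf D$ be the corresponding diagonal matrix. On the children,~$m_k\partial_t\xi_k$ takes the values
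\begin{equation*}
 \Pi\mathsf DH\Pi\mathbf e_i=\mathsf DH\mathbf e_i-\frac{(H^\top\boldsymbol\chi')_i}{b}\,\mathbf1-\frac1b\,\Pi\mathsf DH\mathbf1\,.
\end{equation*}
By Hilbert's inequality, the last vector has~$\ell^1$ norm at most one. The middle vector has~$\ell^1$ norm~$|(H^\top\boldsymbol\chi')_i|$, whose mean square over~$i$ is at most one.

The weights~$\psi_k$ are positive and sum to~$m_k$ on each child, and~$H_{ii}=0$. Up to an error of~$L^2$ norm at most two, the~$k$th term of~\eqref{eq:response} is therefore
\begin{equation*}
 \sum_{j<i}\frac{\chi_j'}{\pi(i-j)}=\sum_{j<i}\frac{1}{\pi(i-j)}-\sum_{j<i}\frac{1-\chi_j'}{\pi(i-j)}\,.
\end{equation*}
The first sum on the right is within~$1+\log(b/i)$ of~$(\log b)/\pi$, and this error has bounded mean square. The second sum is a convolution with a kernel of mass at most~$(1+\log b)/\pi$. Since~$0\le1-\chi'(w)\le|w|/a$, the inequalities of Young and Hilbert bound its~$L^2$ norm by~$(1+\log b)\|x_k-x_{k-1}\|/(\pi a)$.

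Finally, orthogonality of the increments gives~$\sum_k\|x_k-x_{k-1}\|\le\sqrt N/2$. Sum over~$k$ and divide by~$\Gamma=N\log b/\pi$, which tends to infinity.
\end{proof}

\begin{lemma}[Remainders]\label{lem:remainder}
For all~$s$ and~$y$, we have~$\|\bar e\|\le\eps^3$. Moreover, for all~$U$ and~$t$,
\begin{equation*}
 \|F_U^\circ\|_\infty+\|r_t\|_\infty\le L^C,\qquad
 \sum_{U'}\|\partial_tF_{U'}^\circ\|_\infty\le L^C,\qquad
 \frac1B\sum_{t'}\|r_{t'}\|_\infty\le L^CB^{-\eps/4}\,.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Derivatives of~$G$.} Call a family of functions~$(Z_U)$ \emph{tame} if
\begin{equation*}
 \max_U\|Z_U\|_\infty,\quad \max_U\sum_t\|\partial_tZ_U\|_\infty,\quad
 \max_t\sum_U\|\partial_tZ_U\|_\infty,\quad \max_t\sum_{U,t'}\|\partial_{t'}\partial_tZ_U\|_\infty
\end{equation*}
are all at most~$L^C$. The families~$x_k$ and~$Hf$ are linear in~$y$, with absolute row and column sums~$O(L)$, so they are tame. Averaging over cells preserves tameness. So does applying a fixed function with bounded derivatives of orders zero, one and two to a fixed number of tame families. Indeed, the products of first derivatives in the chain rule are controlled by the second and third quantities. Hence~$G$ is tame.

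The family~$G$ depends on~$y$ only through the level-$N$ means. Thus~$\partial_tG_U$ is the same for all~$m_N$ rounds~$t$ of a level-$N$ cell, and tameness implies
\begin{equation}\label{eq:flat}
 \|\partial_tG_U\|_\infty\le L^C/m_N,\qquad \sum_U\|\partial_{t'}\partial_tG_U\|_\infty\le L^C/m_N\,.
\end{equation}
Each tile lies inside one level-$N$ cell. Tameness therefore also gives~$\|\bar e_U\|_\infty\le L^C$ and
\begin{equation*}
 \sum_U\|\partial_t\bar e_U\|_\infty\le\sum_{U,U'}\|\partial_t\partial_UG_{U'}\|_\infty\le L^C\,.
\end{equation*}
Since~$|V_U|\le1$ and~$\sum_U|\partial_tV_U|=2$, the first two bounds in the display of the lemma follow.

\emph{The residual.} We have~$m/m_N\le B^{-\eps/2}$. By~\eqref{eq:flat}, both~$\|e_t-\bar e_t\|_\infty$ and~$m\|\partial_t\bar e_t\|_\infty$ are at most~$L^CB^{-\eps/2}$. In particular, Lemma~\ref{lem:defect} and the choice of~$N$ give~$\|\bar e\|\le\eps^3$.

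Let~$t$ be the~$k$th round of its tile. Complete tiles contribute zero to~$\sum_{U\le t}\bar e_UV_U$, so
\begin{equation*}
 r_t=e_t-\frac{\bar e_t}{J}\sum_{r<k}\kappa_r-(\partial_t\bar e_t)\sum_{t-k<U\le t}V_U\,.
\end{equation*}
If~$\sqrt m\le k\le m-\sqrt m$, then~$\sum_{r<k}\kappa_r=J$, and so~$\|r_t\|_\infty\le L^CB^{-\eps/2}$. The other rounds form a fraction~$O(B^{-\eps/4})$ of the block, and there~$\|r_t\|_\infty\le L^C$.
\end{proof}

\begin{lemma}[Block estimates]\label{lem:block}
For large~$B$, Algorithm~\ref{alg:block} switches with probability at most~$(1+2\eps)\alpha$. Its output satisfies~$|X|\le L^C/\alpha$ and
\begin{equation*}
 \alpha\,\E X^2\le(1+O(\eps))\frac{\pi}{2\log^2B}+\frac{L^C}{B}\sum_t|u_t-v_t|\,.
\end{equation*}
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:predict} applied to~$u$, and the second from Lemma~\ref{lem:remainder}. For the third, the definition of~$X$ gives
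\begin{equation*}
 \alpha\,\E X^2=\frac{B+1}{B^2}\,\E_s\sum_{U=0}^B\frac{F_U(y^U)^2}{\lambda_U(u)}\,.
\end{equation*}
Since~$|R_t|\le\|r_t\|_\infty$, Lemma~\ref{lem:remainder} yields
\begin{equation*}
 \sum_U\bigl|F_U(y^U)^2-F_U^\circ(u)^2\bigr|\le L^CB^{1-\eps/4}+L^C\sum_t|u_t-v_t|\,.
\end{equation*}
As~$\lambda\ge\eps$, it remains to bound~$\E_s\av{(F^\circ)^2/\lambda}$ at~$y=u$. The function~$\bar e$ is constant on tiles and~$J\ge\eps L/5$, so
\begin{equation*}
 \av{\bar e^2V^2/\lambda}\le\frac{9\|\bar e\|^2}{\eps J^2}\le\frac{225\eps^3}{L^2}\,.
\end{equation*}
Lemma~\ref{lem:predict} gives~$\E_s\av{G^2/\lambda}/\Gamma^2\le(1+O(\eps))\pi/(2\log^2B)$. The triangle inequality in the norm with weight~$1/\lambda$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:switch}]
Let~$B$ be the largest power of two not exceeding~$\alpha_0T/S$. Pad the table with zeros to fill~$Q=\lceil T/B\rceil$ blocks, so that~$BQ\sim T$. Compare arm~$1$ with arm~$2$ at rate~$\alpha=S/((1+2\eps)Q)\le\alpha_0$, and let~$\widehat d$ be~$B/T$ times the result.

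Whichever arm starts a block, its signed output has conditional mean equal to the block's average gap. Hence~$\widehat d$ is unbiased and the block errors are orthogonal. Lemma~\ref{lem:block} gives~$\E S_T\le S$ and
\begin{equation*}
 \Var(\widehat d\,)\le\frac{1+O(\eps)}{S}\left(\frac{\pi}{2\log^2B}+\frac{L^C}{T}\sum_t|\ell_{t,2}-\ell_{t,1}|\right).
\end{equation*}
Use~$\log B\sim\log(T/S)$, and then let~$\eps\to0$.

For a linear comparison, replace~$\rho$ by one and~$\chi$ by the identity. Then~$\lambda$,~$e$ and~$r$ do not depend on~$y$, and~$F$ is linear. Hilbert's inequality gives~$\av{G^2}\le\sum_k\|x_k-x_{k-1}\|^2\le1/4$, which replaces Lemmas~\ref{lem:variance} and~\ref{lem:predict}. The family~$G$ is still tame, and the terms with~$\partial_t\psi_k$ and~$1-\chi'$ in Lemma~\ref{lem:defect} vanish. The remaining steps are unchanged and give~$\pi^2/4$.
\end{proof}

\subsection{Proof of the regret bound}
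Fix a table with dominant arm~$i_\star$. Let~$D_{q,i}$ be the loss of arm~$i$ in phase~$q$, and let~$\E_q$ condition on the earlier phases. Define
\begin{equation*}
 \Omega_q=\sum_{i\text{ active}}(D_{q,i}-D_{q,i_\star}),\qquad v_q=\sum_{i\text{ active}}p_{q,i}\,g_{q,i}^2\,.
\end{equation*}
Set~$g_{q,i}=0$ if~$i$ is inactive or is the only active arm.

\begin{lemma}[Phase estimates]\label{lem:phase}
For active arms~$i,j$, we have~$\E_q(\widehat D_{q,j}-\widehat D_{q,i})=D_{q,j}-D_{q,i}$. All entries of~$\widehat D_q$ and~$g_q$ are at most~$T^{1/3+o(1)}$ in absolute value, and
\begin{equation*}
 \E_qv_q\le(1+O(\eps))\frac{9\pi\gamma P^2}{4\alpha_0M\log^2T}+T^{1/3+o(1)}\,\Omega_q\,.
\end{equation*}
\end{lemma}

\begin{proof}
Given the pair~$i<j$, Lemma~\ref{lem:mean} and the uniform choice of slot show that~$\widehat\Delta$ has mean~$D_{q,j}-D_{q,i}$. Averaging over pairs,~$\E_q\widehat D_{q,i}$ equals~$D_{q,i}$ minus the mean loss of the active arms. Lemma~\ref{lem:block} gives~$|\widehat\Delta|\le PL^C$. This proves the first two claims.

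Given the pair and the slot, the block errors are orthogonal. If~$d_1,\ldots,d_M$ are the average gaps in the blocks of the slot, then~$(\sum_ld_l)^2\le M\sum_l|d_l|$. By dominance,~$\sum_t|\ell_{t,i}-\ell_{t,j}|$ over the phase is at most~$\Omega_q$. Apply Lemma~\ref{lem:block} and average over the slot to obtain
\begin{equation*}
 \E_q[\widehat\Delta^2\mid i,j]\le(1+O(\eps))\frac{\pi P^2}{2\alpha_0M\log^2B}+PL^C\Omega_q\,.
\end{equation*}
Now~$v_q$ is the variance of~$\widehat D_q$ under~$p_q$, so~$v_q\le(k-1)^2(p_{q,i}+p_{q,j})\widehat\Delta^2/4$. The mean of~$p_{q,i}+p_{q,j}$ over pairs is~$2/k$. Finally,~$(k-1)^2/k\le\gamma$ and~$\log B\ge(1-\eps)(\log T)/3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cost}]
By Lemma~\ref{lem:phase},~$\eta g_{q,i}=o(1)$ uniformly, so the weight update is well defined. We use four events, each failing with probability at most~$\delta/4$.

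\emph{Active arms.} For each pair of arms, the accumulated error in their estimated difference is a martingale, stopped when either arm is deactivated. It has~$T^{2/3+o(1)}$ increments of size at most~$T^{1/3+o(1)}$. By Azuma's maximal inequality, all these errors stay within~$\tau$, except with probability at most~$\exp(-T^{\eps/4})\le\delta/4$. On this first event,~$i_\star$ stays active, and any arm whose accumulated gap exceeds~$2\tau$ is deactivated. Hence
\begin{equation}\label{eq:total-gap}
 \sum_q\Omega_q\le K(2\tau+P)\le3K\tau\,.
\end{equation}

\emph{Concentration.} If an adapted sequence satisfies~$0\le Z_q\le Z_{\max}$, then with probability at least~$1-\delta/4$,
\begin{equation}\label{eq:concentration}
 \sum_qZ_q\le(1+\eps)\sum_q\E_qZ_q+\frac{Z_{\max}}{\eps}\log\frac4\delta\,.
\end{equation}
This follows from Markov's inequality and~$e^x\le1+(1+\eps)x$ on~$[0,\eps]$. The second event is~\eqref{eq:concentration} for~$v_q$, with~$Z_{\max}=T^{2/3+o(1)}$. Together with Lemma~\ref{lem:phase},~\eqref{eq:n},~\eqref{eq:sizes} and~\eqref{eq:total-gap}, it gives
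\begin{equation}\label{eq:total-variance}
 \frac\eta2\sum_qv_q\le(1+O(\eps))\frac{z}{2n}\cdot\frac{9\pi\gamma T^2}{4n\log^2T}+o(n)=(1+O(\eps))n\,.
\end{equation}

\emph{Weights.} For small~$|x|$, we have~$(1-x)^{-\eps}\le1+\eps x+\eps(1+2\eps)x^2/2$. Also~$\sum_ip_{q,i}g_{q,i}=0$. Thus phase~$q$ multiplies the total active weight by at most~$\exp(\eps(1+2\eps)\eta^2v_q/2)$. Since~$i_\star$ stays active,
\begin{equation*}
 -\sum_q\log(1-\eta g_{q,i_\star})\le\frac{\log K}{\eps}+(1+2\eps)\frac{\eta^2}{2}\sum_qv_q\,.
\end{equation*}
Put~$\bar g_q=\E_qg_{q,i_\star}$, which equals~$p_q^\top D_q-D_{q,i_\star}$ while~$i_\star$ is active. The partial products of~$(1-\eta g_{q,i_\star})e^{\eta\bar g_q}$ form a positive supermartingale. The third event is that its final value is at most~$4/\delta$. Using~\eqref{eq:total-variance} and~$z\to\infty$, we then obtain
\begin{equation}\label{eq:mixture}
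 \sum_q\bar g_q\le\frac{z+\log4+\eps^{-1}\log K}{\eta}+(1+O(\eps))n\le(2+O(\eps))n\,.
\end{equation}

\emph{Realized cost.} The contribution of a phase to~$C_T$ lies in~$[0,2P]$. Apart from the switches made by Algorithm~\ref{alg:block}, there is at most one at the start of the phase and one at each end of the slot. While~$i_\star$ is active, the conditional mean of the contribution is therefore at most
\begin{equation*}
 \bar g_q+\frac{\Omega_q}{\Lambda}+3+(1+2\eps)\alpha_0M\,.
\end{equation*}
The fourth event is~\eqref{eq:concentration} for these contributions. The quantities~$\tau/\Lambda$,~$Q$ and~$Pz$ are all~$o(n)$, and~$\alpha_0MQ\sim n$. Hence~\eqref{eq:total-gap} and~\eqref{eq:mixture} give~$C_T\le(3+O(\eps))n$ for large~$T$. Let~$\eps\to0$.
\end{proof}

\section{Sharpening the multiscale lower bound}\label{sec:lower}
The constructions in~\cite{ddkp,gan} hide a small shift in Gaussian noise shared by all arms. We keep this plan and make two changes. We replace the dyadic walk by a stationary sequence with the same variance at every scale, and we replace clipping by a threshold.

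\subsection{The loss experiments}
For a real number~$B\ge64$, let~$W\in\mathbb R^T$ be a centered Gaussian vector with covariance
\begin{equation*}
 \Sigma_{st}=\frac1{\log B}\int_{1/B}^1e^{-x|s-t|}\,\frac{dx}{x}\,.
\end{equation*}
Each~$W_t$ has variance one. For an arm~$i$ and~$\theta\ge0$, the experiment~$Q_{i,\theta}$ has losses
\begin{equation*}
 \ell_{t,j}=\ind\{W_t>\theta\ind_{\{j=i\}}\}\,.
\end{equation*}
Arm~$i$ is dominant, with expected gap~$\Phi(\theta)-1/2$. Write~$Q_0$ for the experiment with~$\theta=0$, in which all arms agree, and~$\E_0$ for its expectation.

Let~$\ba_t=\ind_{\{A_t=i\}}$ and~$Y=W-\theta\ba$, so that the learner sees~$\ind_{\{Y_t>0\}}$. The \emph{transcript} consists of~$Y$ and the learner's random seed. Given the seed,~$\ba_t$ is determined by~$Y_1,\ldots,Y_{t-1}$. Multiplying the successive conditional densities shows that the likelihood ratio of the transcript is
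\begin{equation}\label{eq:likelihood}
 \frac{dQ_{i,\theta}}{dQ_0}=\exp\left(-\theta Z_i-\frac{\theta^2}{2}\mathcal E_i\right),\qquad
 Z_i=\ba^\top\Sigma^{-1}Y,\quad \mathcal E_i=\ba^\top\Sigma^{-1}\ba\,.
\end{equation}
Factor~$\Sigma=\mathsf L\mathsf L^\top$ with~$\mathsf L$ lower triangular. Under~$Q_0$, the coordinates of~$\mathsf L^{-1}Y$ are independent standard normals, and those of~$\mathsf L^{-1}\ba$ are predictable. Hence, for~$x,v>0$,
\begin{equation}\label{eq:score}
 \E_0Z_i^2=\E_0\mathcal E_i,\qquad Q_0(\theta Z_i\ge x,\ \theta^2\mathcal E_i\le v)\le e^{-x^2/(2v)}\,.
\end{equation}

\begin{lemma}[Information per switch]\label{lem:energy}
There are absolute constants~$c,C>0$ such that all eigenvalues of~$\Sigma$ are at least~$c/\log B$. If~$\ba\in\{0,1\}^T$ changes value~$k$ times, then
\begin{equation*}
 \ba^\top\Sigma^{-1}\ba\le\frac{(k+2)\log^2B}{\pi^2}+C\left(k+2+\frac TB\right)\log B\,.
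\end{equation*}
\end{lemma}

\begin{proof}
Poisson summation gives~$\sum_{r\in\mathbb Z}e^{-x|r|-\mathrm ir\omega}=\sum_{j\in\mathbb Z}2x/(x^2+(\omega+2\pi j)^2)$. Keep the term~$j=0$. On~$[-\pi,\pi]$, the symbol of the Toeplitz matrix~$\Sigma$ is then at least~$g(\omega)/\log B$, where
\begin{equation*}
 g(\omega)=\int_{1/B}^1\frac{2\,dx}{x^2+\omega^2}\ge\frac{\pi}{|\omega|}-\frac{2}{B\omega^2}-2\,.
\end{equation*}
The integral is at least a positive constant, which proves the eigenvalue bound. We also have
\begin{equation}\label{eq:symbol}
 \frac1{g(\omega)}\le\frac{|\omega|}{\pi}+C\left(\omega^2+\frac1B\right).
\end{equation}
For~$8/B\le|\omega|\le1/8$, this follows from the displayed lower bound on~$g$. For smaller~$|\omega|$ it follows by monotonicity, and for larger~$|\omega|$ from~$g\ge c$.

Extend~$\ba$ by zero to~$\mathbb Z$, and let~$\widehat\ba$ be its Fourier series. Apply Parseval's identity and Cauchy--Schwarz to the inner product of~$\ba$ with~$\Sigma^{-1}\ba$. This gives
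\begin{equation}\label{eq:fourier}
 \ba^\top\Sigma^{-1}\ba\le\frac{\log B}{2\pi}\int_{-\pi}^\pi\frac{|\widehat\ba(\omega)|^2}{g(\omega)}\,d\omega\,.
\end{equation}
The extension is binary with at most~$k+2$ jumps, so~$\sum_t(\ba_{t+r}-\ba_t)^2\le\min\{r(k+2),2T\}$. The case~$r=1$ gives~$\int\omega^2|\widehat\ba|^2\le C(k+2)$, and also~$\int|\widehat\ba|^2\le2\pi T$. The identity~$\pi|\omega|=\omega^2/2+\sum_{r\ge1}|1-e^{\mathrm ir\omega}|^2/r^2$ now yields
\begin{align*}
 \frac1{2\pi}\int_{-\pi}^\pi\pi|\omega|\,|\widehat\ba|^2\,d\omega
 &\le C(k+2)+\sum_{r\ge1}\frac{\min\{r(k+2),2T\}}{r^2}\\
 &\le(k+2)\log B+C\left(k+2+\frac TB\right).
\end{align*}
Substitute these three bounds and~\eqref{eq:symbol} into~\eqref{eq:fourier}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:switch}]
Take~$B=T/S$. For an~$S$-switch comparison, Lemma~\ref{lem:energy} gives~$\E_0\mathcal E_i\le(1+o(1))S\log^2B/\pi^2$ for both arms. By unbiasedness, the mean of~$\widehat d$ under~$Q_{1,\theta}$ is~$\Phi(\theta)-1/2$.

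Given the seed, the mean of~$\widehat d$ has right derivative~$-\E_0[\widehat dZ_1\mid\text{seed}]$ at~$\theta=0$, by~\eqref{eq:likelihood}. We may average this derivative over the seed, since there are finitely many binary tables and each has a probability that is smooth in~$\theta\ge0$. Thus~$-\E_0[\widehat dZ_1]=\varphi(0)$. Cauchy--Schwarz and~\eqref{eq:score} give the Cram\'er--Rao bound
\begin{equation*}
 \E_0\widehat d^{\,2}\ge\frac{1}{2\pi\,\E_0\mathcal E_1}\ge\frac{\pi/2-o(1)}{S\log^2B}\,.
\end{equation*}
The left side is an average of variances over tables with equal arms.

Now let~$\widehat d=w_0+\sum_tw_t\ell_{t,A_t}$ be linear, and let~$\ba$ indicate the plays of arm~$2$. Unbiasedness on the constant tables~$(0,0)$ and~$(0,1)$ gives~$\E w^\top\ba=1$. Draw~$x$ with density~$1/(x\log B)$ on~$[1/B,1]$. Let~$\sigma$ be a stationary symmetric Markov chain on~$\{-1,1\}$ with one-step correlation~$e^{-x}$. Its unconditional covariance is~$\Sigma$. Give both arms the losses~$(1+\sigma_t)/2$. Then
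\begin{equation*}
 \E\widehat d^{\,2}\ge\frac14\E w^\top\Sigma w\ge\frac{(\E w^\top\ba)^2}{4\,\E\ba^\top\Sigma^{-1}\ba}\ge\frac{\pi^2/4-o(1)}{S\log^2B}\,.\qedhere
\end{equation*}
\end{proof}

\subsection{From information to regret}
Take~$z,\gamma,n$ from~\eqref{eq:n}, and set~$B=T/n=T^{1/3+o(1)}$ and~$\theta_0=\sqrt{2\pi}\,n/T$. Under~$Q_{i,x\theta_0}$, the cost is a function of the transcript:
\begin{equation}\label{eq:cost}
 C_T=S_T+N_i(x),\qquad N_i(x)=\#\{t:A_t\ne i,\ 0<Y_t\le x\theta_0\}\,.
\end{equation}
The gap is nonzero in only a few rounds, and the learner can partly predict them. The next lemma accounts for this.

\begin{lemma}[Rounds with a gap]\label{lem:count}
For any sequence of learners, there are random vectors~$\nu$ in the probability simplex on~$[K]$ such that~$N_i(x)/n-x(1-\nu_i)\to0$ in~$Q_0$-probability for every~$i$ and every fixed~$x\ge0$.
\end{lemma}

\begin{proof}
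Under~$Q_0$, the law of~$Y_t$ given the past is normal with variance at least~$c/\log B$, by Lemma~\ref{lem:energy}. Its density is therefore~$O(\log B)$-Lipschitz. Let~$\varphi_t$ be the value of this density at zero. For predictable~$\iota_t\in\{0,1\}$,
\begin{equation}\label{eq:compensator}
 \sum_t\iota_t\ind_{\{0<Y_t\le x\theta_0\}}=x\theta_0\sum_t\iota_t\varphi_t+o(n)\quad\text{in probability}.
\end{equation}
Indeed, the martingale part has variance~$O(n)$, and replacing each density by~$\varphi_t$ costs~$O(T\theta_0^2\log B)=o(n)$.

Let~$N_0=\#\{t:0<W_t\le\theta_0\}$, so that~$\E_0N_0\sim n$. Bounding each bivariate normal density by its maximum gives
\begin{equation*}
 \E_0N_0^2\le\E_0N_0+\frac{\theta_0^2}{2\pi}\sum_{s\ne t}(1-\Sigma_{st}^2)^{-1/2}\,.
\end{equation*}
Every summand is~$O(\sqrt{\log B})$ by the eigenvalue bound. Since~$0\le\Sigma_{st}\le e^{-|s-t|/B}$, the summands with~$|s-t|\ge\sqrt{BT}$ are~$1+o(1)$. Hence~$\E_0N_0^2\le(1+o(1))n^2$, and~$N_0/n\to1$ in probability. By~\eqref{eq:compensator}, the same holds for~$\theta_0\sum_t\varphi_t/n$. Set~$\nu_i=\sum_t\varphi_t\ind_{\{A_t=i\}}/\sum_t\varphi_t$, and apply~\eqref{eq:compensator} with~$\iota_t=\ind_{\{A_t\ne i\}}$.
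\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cost}]
Fix~$0<\eps<1$ and put~$v=(3-(K+2)\eps)n$. Suppose that, for arbitrarily large~$T$, some learner has~$\Pp(C_T>v)\le\delta$ on every table with a dominant arm. Then~$Q_0(S_T\le3n)\to1$.

\emph{Choosing the alternative.} Consider a transcript with~$S_T\le3n$. Write~$S_T=sn$, and let~$s_in$ be the number of switches into or out of arm~$i$. Then~$s_i\le3$ and~$\sum_is_i=2s$. Since~$\sum_i(1-\nu_i)^2\ge\gamma$, some arm~$i$ satisfies
\begin{equation*}
 \frac{(1-\nu_i)^2}{s_i+\eps}\ge\frac{\gamma}{2s+K\eps}\,.
\end{equation*}
Let~$x$ be the largest multiple of~$\eps$ with~$\gamma x^2(s_i+\eps)\le8$. The inequality~$w+2/\sqrt w\ge3$ for~$w>0$ gives
\begin{equation*}
 s+x(1-\nu_i)\ge s+\frac{2}{\sqrt{s+K\eps/2}}-\eps\ge3-\frac{K\eps}{2}-\eps\,.
\end{equation*}
By Lemma~\ref{lem:energy},~$\log B\sim(\log T)/3$ and~\eqref{eq:n}, we also have, for large~$T$,
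\begin{equation*}
 \frac{(x\theta_0)^2}{2}\mathcal E_i\le x^2(s_i+o(1))\frac{n^3\log^2T}{9\pi T^2}
 =\frac{\gamma x^2(s_i+o(1))}{8}\,z\le\left(1-\frac\eps5\right)z\,.
\end{equation*}
The pair~$(i,x)$ ranges over a finite set that does not depend on~$T$. By Lemma~\ref{lem:count}, for each large~$T$ there is therefore a deterministic pair~$(i,x)$ such that, with~$\theta=x\theta_0$, the event
\begin{equation*}
 E=\bigl\{S_T+N_i(x)>v,\ \ \theta^2\mathcal E_i/2\le(1-\eps/5)z\bigr\}
\end{equation*}
has~$Q_0$-probability at least some~$c=c(\eps,K)>0$.

\emph{Changing the measure.} By~\eqref{eq:score}, the part of~$E$ on which~$\theta Z_i\ge z^{3/4}$ has~$Q_0$-probability at most~$e^{-\sqrt z/4}=o(1)$. Equations~\eqref{eq:likelihood} and~\eqref{eq:cost} now give
\begin{equation*}
 Q_{i,\theta}(C_T>v)\ge Q_{i,\theta}(E)\ge\frac c2\exp\left(-z^{3/4}-\left(1-\frac\eps5\right)z\right)>e^{-z}=\delta
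\end{equation*}
for large~$T$. Every table drawn from~$Q_{i,\theta}$ has a dominant arm, so this contradicts the assumed guarantee. Let~$\eps\to0$.
\end{proof}

\section*{AI disclosure}
The results and text of this paper were produced by a large language model.

\end{document}
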